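# Convergence without Dissipation in the Fisher–Rao–RKHS Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mirror prox is the discrete-time counterpart of a flow that couples Fisher–Rao ascent over probability measures with gradient descent in a reproducing kernel Hilbert space (RKHS). For the bilinear objective behind the maximum mean discrepancy (MMD), this flow conserves a Bregman divergence to the equilibrium. On finite strategy sets, this conservation law prevents convergence to an interior equilibrium. We show that in infinite dimensions it does not. For the Gaussian kernel, and for every differentiable non-degenerate kernel in dimension $d\ge2$, we construct orbits of any prescribed positive energy that converge without averaging. For a $C^\infty$ kernel on $[0,1]$ and smooth densities, we obtain convergence in total variation with duality gap at most $t^{-1+o(1)}$. This exponent is optimal, because the gap of a non-stationary interior orbit is never integrable. As an application, we construct a continuous zero-sum game in which non-stationary replicator dynamics converge to a fully mixed Nash equilibrium.

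## 1 INTRODUCTION

Many learning problems compare a probability measure $\mu$ with a target $\pi$ through a test function $f$ in an RKHS $\mathcal H$. The basic saddle-point problem of this type is
$$
\inf_{f\in\mathcal H}\ \sup_{\mu\in\mathcal M}\ F(f,\mu),\qquad F(f,\mu)=\int f\,d(\pi-\mu).\tag{1}
$$
It is a Mixed Kernel Nash Equilibrium problem in the sense of Dvurechensky and Zhu (2024). Its objective is the coupling term in their formulations of MMD generative modeling and of distributionally robust optimization. They derive the kernel mirror prox algorithm from an *interacting gradient flow*, which for (1) reads
$$
\partial_t\mu=-\mu\cdot\Big(f-\int f\,d\mu\Big),\qquad \partial_tf=\int k(x,\cdot)\,d(\mu-\pi)(x).\tag{2}
$$
Their $O(1/N)$ guarantee concerns averaged iterates, and there is an apparent reason why averaging or a correction step is needed. The flow (2) conserves the energy
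$$
\mathcal E(\mu,f)=\mathrm{KL}(\pi\,|\,\mu)+\tfrac12\|f\|_{\mathcal H}^2,\tag{3}
$$
which is their Bregman divergence to the equilibrium $(\pi,0)$. This paper asks whether the obstruction is real: *can an orbit of (2) with finite positive energy converge to the equilibrium?* We require $\mu_0$ and $\pi$ to be equivalent measures, so that the equilibrium is interior.

In finite dimensions the answer is no. The conservation law and the Hamiltonian structure of zero-sum replicator dynamics are classical (Akin and Losert, 1984; Hofbauer, 1996; see also Bailey and Piliouras, 2019). They keep orbits away from an interior equilibrium and lead to Poincaré recurrence (Piliouras and Shamma, 2014; Mertikopoulos et al., 2018; Boone and Piliouras, 2019), also in quantum games (Lotidis et al., 2023). A similar argument explains the non-convergence of simple adversarial networks (Mescheder et al., 2018).

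For entropic methods on spaces of measures, the guarantees we know of use averaging (Hsieh et al., 2019), regularization (Lascu et al., 2024), or strong monotonicity (Bayraktar et al., 2026). Mourrat and Pillaud-Vivien (2026) recently showed that a regularized mean-field descent-ascent flow can oscillate. We establish the opposite phenomenon, in which a conservative descent-ascent flow converges. We are not aware of an earlier finite-energy example for (2), or for replicator dynamics with a continuous zero-sum payoff on compact strategy sets.

The paper has three contributions.

1. For standard smooth kernels in dimension $d\ge2$, we construct convergent orbits of every positive energy. The target can be arbitrarily close to a given empirical measure (Theorem 3.2).
2. We determine the best possible exponent of convergence. The duality gap of a non-stationary interior orbit is not integrable (Theorem 4.1), and the rate $t^{-1+o(1)}$ is attained with a smooth kernel and smooth densities (Theorem 4.2).
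3. We extend the construction to mixed Nash equilibria, where both players follow Fisher–Rao dynamics (Theorem 5.1).

## 2 PRELIMINARIES

**Notation.** Let $X\subset\mathbb R^d$ be compact and let $\mathcal M$ be the set of probability measures on $X$. The kernel $k$ is continuous, $\phi(x)=k(x,\cdot)$, and $\|\cdot\|$ is the norm of $\mathcal H$. For a signed measure $\sigma$ we write $\sigma(f)=\int f\,d\sigma$, $\sigma(x)=\sigma(\{x\})$, $K\sigma=\int\phi\,d\sigma$ and $\|\sigma\|_{TV}=|\sigma|(X)$. Thus $\mathrm{MMD}(\mu,\pi)=\|K(\mu-\pi)\|$. Proofs are in the appendix.

### 2.1 Duality Gap and Energy

We measure suboptimality by the restricted duality gap
$$
\mathrm{Gap}(\mu,f)=\sup_{\mu'\in\mathcal M}F(f,\mu')-\inf_{\|h\|\le1}F(h,\mu)=\pi(f)-\min_Xf+\mathrm{MMD}(\mu,\pi).
$$
Since $\phi(X)$ is compact, weakly convergent sequences in $\mathcal H$ converge uniformly on $X$. The gap is therefore continuous along weakly convergent sequences $(\mu,f)$, whereas the energy is only lower semicontinuous.

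**Lemma 2.1 (Basic properties).** *The flow (2) has a unique solution for all $t\in\mathbb R$, and the following hold.*

*(i) The solution depends continuously on $(\mu_0,f_0,\pi)$ in the total variation and RKHS norms, uniformly on bounded time intervals.*

*(ii) If $(\mu_0^N,f_0^N,\pi^N)\to(\mu_0,f_0,\pi)$ weakly and $t_N\to t$, then $(\mu^N_{t_N},f^N_{t_N})\to(\mu_t,f_t)$ weakly.*

*(iii) For $h\in\mathcal H$ and $\sigma\in\mathcal M$ with $\mathrm{KL}(\sigma|\mu_0)<\infty$,*
$$
-\frac d{dt}\Big[\mathrm{KL}(\sigma|\mu_t)+\tfrac12\|f_t-h\|^2\Big]=(\pi-\sigma)(f_t-h)+(\mu_t-\sigma)(h).\tag{4}
$$

Taking $\sigma=\pi$ and $h=0$ in (4) gives the conservation of (3).

### 2.2 Two Settings without Convergence

**Example 2.2 (Finitely many atoms).** If $\pi$ and $\mu_0$ have the same finite support, the orbit lies in a finite-dimensional affine space. Weak convergence to $(\pi,0)$ then forces $\mathcal E=0$.

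**Example 2.3 (Linearized flow).** Writing $\mu=(1+g)\pi$ and linearizing gives $\partial_tg=-(f-\pi(f))$ and $\partial_tf=K(g\pi)$. The generator is compact and skew-adjoint on $L^2_0(\pi)\times\mathcal H$. Every orbit is therefore almost periodic, and no nonzero orbit tends weakly to zero.

Convergence must thus be both infinite-dimensional and nonlinear. In particular, it cannot come from the linear dispersion that carries energy away in infinite harmonic chains (Malyshev and Zamyatin, 2023).

## 3 CONVERGENT ORBITS FOR STANDARD KERNELS

**Assumption 3.1.** We have $d\ge2$, and $\phi$ is differentiable at an interior point $x_0$ of $X$. For all distinct $y_1,\dots,y_m\in X$, the vectors $\phi(y_1),\dots,\phi(y_m),\partial_1\phi(x_0),\partial_2\phi(x_0)$ are linearly independent.

For $d\ge2$, this holds at every interior point if $k$ is translation invariant and has a positive spectral density with finite second moment. In the spectral representation, the listed vectors become the independent functions $e^{i\langle\zeta,y_l\rangle}$, $i\zeta_1e^{i\langle\zeta,x_0\rangle}$ and $i\zeta_2e^{i\langle\zeta,x_0\rangle}$. Examples are the Gaussian kernel, inverse multiquadrics, and Matérn kernels of smoothness greater than one.

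**Theorem 3.2 (Convergence at every energy).** *Let Assumption 3.1 hold. Let $\hat\mu\in\mathcal M$ be finitely supported with $\hat\mu(x_0)>0$, and let $E,\delta>0$. There are equivalent, countably supported measures $\pi,\mu_0\in\mathcal M$, both within $\delta$ of $\hat\mu$ in total variation, and $f_0\in\mathcal H$, such that the solution of (2) satisfies*
$$
\mathcal E(\mu_t,f_t)=E\ \text{ for all }t,\qquad \mu_t\to\pi\ \text{ weakly},\qquad \|f_t\|_\infty\to0\qquad(t\to\infty).
$$
*In particular, $\mathrm{Gap}(\mu_t,f_t)\to0$.*

The mechanism is a sequence of reflections. Put $q_t=-\int_0^tf_s\,ds$, so that $\mu_t\propto e^{q_t}\mu_0$ and $\ddot q=K(\pi-\mu_t)$. An atom of very small mass has almost no effect until $q_t$ becomes large at its location, and it then reflects the velocity like a wall. We place atoms $x_n\to x_0$ so that the successive velocities are nearly orthonormal. They keep their length and tend weakly to zero. Meanwhile, each atom that has been used comes to rest at its target mass.

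**Remark 3.3 (Origin of the ideas).** The loss of energy along an infinite row of colliding balls appears in Pérez Laraudogoitia (1996), and exponential repulsion is that of the Toda (1967) lattice. Energy transfer along chains of modes is a theme of Colliander et al. (2010) and Giuliani and Guardia (2022). Here the kernel is prescribed, and each collision moves a non-vanishing amount of mass and acts on all earlier atoms. To show that these atoms remain at rest, we adapt the weak-convergence method for strong constraining forces (Rubin and Ungar, 1957; Bornemann, 1998).

## 4 THE OPTIMAL RATE OF CONVERGENCE

### 4.1 A Lower Bound for All Kernels

**Theorem 4.1.** *Let $k$ be continuous and $\operatorname{supp}\mu_0\subseteq\operatorname{supp}\pi$. If $\int_0^\infty\mathrm{Gap}(\mu_t,f_t)\,dt<\infty$, then the orbit is stationary.*

For example, no non-stationary interior orbit has gap $O(t^{-1}\log^{-2}t)$.

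### 4.2 A Matching Smooth Example

Dvurechensky and Zhu (2024) analyze measures whose densities are continuous and almost everywhere positive. The next example belongs to this class.

**Theorem 4.2.** *On $X=[0,1]$ there are a $C^\infty$ kernel, measures $\pi,\mu_0$ whose densities are $C^\infty$ and positive on $(0,1]$, and $f_0\in\mathcal H$, such that $\mathcal E(\mu_t,f_t)=\frac12$ for all $t$ and, for $t\ge1$,*
$$
\mathrm{Gap}(\mu_t,f_t)+\|f_t\|_\infty\le\frac{Ce^{6\sqrt{\log t}}}{t},\qquad \mathrm{KL}(\pi|\mu_t)\le Ce^{-\sqrt{\log t}}.\tag{5}
$$

Hence $\mu_t\to\pi$ in total variation and $f_t\to0$ uniformly, while $\|f_t\|_{\mathcal H}\to1$. In this construction each collision splits the energy of one mode between two new modes, so the collisions become weaker and weaker. We first build an approximate orbit. We then correct it by solving backward from infinity, as in Merle (1990), with a relative entropy estimate in the spirit of Dafermos (1979).

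## 5 APPLICATION TO MIXED NASH EQUILIBRIA

Let $A$ be a continuous payoff on a product of compact spaces, extended bilinearly to measures. Fisher–Rao ascent-descent for $\sup_\mu\inf_\nu A(\mu,\nu)$ is the replicator system
$$
\partial_t\mu=\mu\cdot\big(A(\cdot,\nu)-A(\mu,\nu)\big),\qquad\partial_t\nu=-\nu\cdot\big(A(\mu,\cdot)-A(\mu,\nu)\big).\tag{6}
$$

**Theorem 5.1.** *Let $\Xi$ be the Hilbert cube. There are a continuous payoff on $[0,1]\times\Xi$, a Nash equilibrium $(\pi,\nu^*)$ with full supports, and a solution of (6) such that*
$$
\mathrm{KL}(\pi|\mu_t)+\mathrm{KL}(\nu^*|\nu_t)=\tfrac12\quad\text{for all }t,
$$
*while $\mu_t\to\pi$ in total variation, $\nu_t\to\nu^*$ weakly, and, for $t\ge1$,*
$$
\max_xA(x,\nu_t)-\min_\xi A(\mu_t,\xi)\le Ct^{-1}e^{6\sqrt{\log t}}.
$$

## 6 DISCUSSION

Conservation of the Bregman divergence does not prevent last-iterate convergence in measure optimization. The undamped flow can even reach, up to a factor $t^{o(1)}$, the rate that kernel mirror prox guarantees for its averages.

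The convergent orbits are specially constructed, and we make no claim about typical initial data. The target in Theorem 3.2 is atomic, and the kernel in Theorem 4.2 is purpose-built and not characteristic. It remains open whether convergent orbits exist for the Gaussian kernel when $d=1$, or when the target has a density.

## A GENERAL PROPERTIES OF THE FLOW

Auxiliary notation is local to each appendix.

### A.1 Proof of Lemma 2.1

The vector field in (2) is Lipschitz on bounded sets in the total variation and RKHS norms, jointly with $\pi$. A local solution satisfies
$$
\mu_t\propto\exp\Big(-\int_0^tf_s\,ds\Big)\mu_0,\qquad f_t=f_0+\int_0^tK(\mu_s-\pi)\,ds.\tag{7}
$$
Thus $\mu_t\in\mathcal M$ and $\|\partial_tf\|$ is bounded. This gives global existence and (i).

For (ii), the solutions are bounded and equi-Lipschitz on bounded time intervals. Along a subsequence, $f^N_t$ converges weakly for each $t$, and hence uniformly in $x$ and locally uniformly in $t$. We can then pass to the limit in (7), and uniqueness identifies the limit.

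For (iii), the two terms in brackets have derivatives $(\sigma-\mu_t)(f_t)$ and $(\mu_t-\pi)(f_t-h)$. ∎

### A.2 Proof of Theorem 4.1

Since $\|\partial_tf\|=\mathrm{MMD}(\mu_t,\pi)$ is integrable, $f_t$ converges in $\mathcal H$ to some $f_\infty$. For every $x$,
$$
\partial_t\log\frac{d\mu_t}{d\mu_0}(x)=\mu_t(f_t)-f_t(x)\le\pi(f_t)-\min f_t+\|f_t\|\,\mathrm{MMD}(\mu_t,\pi)\le C\,\mathrm{Gap}(\mu_t,f_t).
$$
With $\varepsilon(t)=C\int_t^\infty\mathrm{Gap}$, it follows that $\mu_s\le e^{\varepsilon(t)}\mu_t$ for $s\ge t$. Hence $\|\mu_s-\mu_t\|_{TV}\le2(e^{\varepsilon(t)}-1)$, and $\mu_t$ has a limit $\mu_\infty$ with $\mathrm{KL}(\mu_\infty|\mu_t)\le\varepsilon(t)$.

The gap vanishes at $(\mu_\infty,f_\infty)$. So $K\mu_\infty=K\pi$, and $f_\infty$ is constant on $\operatorname{supp}\pi$. The right side of (4) is therefore zero for $\sigma=\mu_\infty$ and $h=f_\infty$. The quantity $\mathrm{KL}(\mu_\infty|\mu_t)+\frac12\|f_t-f_\infty\|^2$ is then constant and tends to zero, so it vanishes identically. ∎

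## B PROOF OF THEOREM 3.2

We work with the *reversed flow*
$$
\partial_t\mu=\mu\cdot(f-\mu(f)),\qquad\partial_tf=K(\pi-\mu),
$$
for which (4) holds without the minus sign on the left. Distances between states are measured in $\|\cdot\|_{TV}+\|\cdot\|$.

### B.1 Set-up

Put $c=\sqrt{2E}$ and $\psi(x)=\phi(x)-\phi(x_0)$. The letter $\omega$ denotes a unit vector in the first two coordinate directions, and $\partial_\omega\phi$ is evaluated at $x_0$.

Given distinct points $x_0,\dots,x_n$, let $W_i=\operatorname{span}\{\psi(x_1),\dots,\psi(x_i)\}$. Let $P_i$ be the orthogonal projection onto $W_i$, and let $Q_i=I-P_i$. Define
$$
\alpha_n=\|Q_{n-1}\psi(x_n)\|,\qquad e_n=\frac{Q_{n-1}\psi(x_n)}{\alpha_n},\qquad M_n=2\max_\omega\frac{\|\partial_\omega\phi\|}{\|Q_{n-1}\partial_\omega\phi\|}.
$$
These are well defined by Assumption 3.1. The number $M_n\ge2$ does not depend on $x_n$.

A *stage of order $n$* consists of such points, a measure $\pi_n\in\mathcal M$ with support $\{x_0,\dots,x_{n-1}\}$, and a number $m_n>0$, subject to two conditions.

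- (a) The projection of $e_n$ onto the plane $Q_{n-1}\operatorname{span}\{\partial_1\phi,\partial_2\phi\}$ has norm greater than $1/\sqrt2$.
- (b) We have $\|\psi(x_n)\|\le M_n\alpha_n$ and $M_n\sqrt{8m_n}\le c/4$.

As $r\to0$, we have $\psi(x_0+r\omega)=r\,\partial_\omega\phi+o(r)$ uniformly in $\omega$. Hence, for fixed $x_0,\dots,x_{n-1}$, both conditions hold whenever $x_n=x_0+r\omega$ and $r,m_n$ are small enough.

For a given stage, set
$$
D_n(\mu,f)=\mathrm{KL}(\pi_n|\mu)+\tfrac12\|f-ce_n\|^2,\qquad
\Delta_n(\mu,f)=\sum_{1\le i<n}|\mu(x_i)-\pi_n(x_i)|+\|P_{n-1}f\|,
$$
$$
\Sigma_n=\big\{(\mu,f):\ \operatorname{supp}\mu\subseteq\{x_0,\dots,x_n\},\ f\in W_n,\ \mu(x_n)=m_n\mu(x_0),\ D_n\le3m_n\big\}.
$$
The set $\Sigma_n$ is compact. It is nonempty, since it contains the state with $f=ce_n$ and $\mu\propto\pi_n+m_n\pi_n(x_0)\delta_{x_n}$.

### B.2 One Reflection

**Lemma B.1.** *Fix a stage of order $n$ and $\eta>0$. For every small enough $r>0$, the stage extends to one of order $n+1$ with*
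$$
|x_{n+1}-x_0|=r,\qquad m_{n+1}=e^{-1/r^2},\qquad\pi_{n+1}=\pi_n+m_{n+1}(\delta_{x_n}-\delta_{x_0}),
$$
*which has the following property. For each reversed orbit with target $\pi_{n+1}$ starting in $\Sigma_{n+1}$, there is $\tau>1$ such that $\Delta_n<4\sqrt{m_n}$ on $[0,\tau]$ and the state at time $\tau$ has distance less than $\eta$ from $\Sigma_n$.*

*Proof.* Write $P=P_{n-1}$, $Q=Q_{n-1}$ and $p=m_{n+1}$.

**Choice of the new atom.** By (a), the function $\omega\mapsto\langle e_n,Q\partial_\omega\phi\rangle/\|Q\partial_\omega\phi\|$ takes values on both sides of $-1/\sqrt2$. For small $r$, the intermediate value theorem gives $y=x_{n+1}=x_0+r\omega$ such that
$$
a=\|Q\psi(y)\|\asymp r,\qquad\nu=Q\psi(y)/a,\qquad\langle\nu,e_n\rangle=-1/\sqrt2.
$$
Then $\nu=(e_{n+1}-e_n)/\sqrt2$, so the reflection across $\nu^\perp$ maps $e_{n+1}$ to $e_n$. For small $r$ we obtain a stage of order $n+1$, and also $\|\psi(y)\|\le M_na$.

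Fix $\theta\in(0,m_n/4]$ with $2\theta+\sqrt{6\theta}+2\theta/c<\eta$. Take any sequence $r\to0$ and any starting points in the corresponding sets $\Sigma_{n+1}$. It suffices to prove the conclusion along a subsequence. Implicit constants below may depend on $c$, $\theta$ and the stage of order $n$.

Conservation of energy bounds $\|f\|$ from above and the masses $\mu(x_i)$, $i<n$, from below, uniformly in $t$ and $r$. Put $u=\mu(y)/\mu(x_0)$ and $v=\mu(x_n)/\mu(x_0)$. Then
$$
\partial_t\log u=\langle f,\psi(y)\rangle,\qquad\partial_t\log v=\langle f,\psi(x_n)\rangle,
$$
$$
\partial_tf=\sum_{1\le i<n}\big(\pi_n(x_i)-\mu(x_i)\big)\psi(x_i)+\big(p-\mu(x_n)\big)\psi(x_n)-\mu(y)\psi(y).\tag{8}
$$

**Step 1: approach.** As long as $D_{n+1}\le4m_n$, condition (b) and (4) give
$$
\partial_t\log u\ge\frac{ca}{\sqrt2}-\frac{ca}4\ge\frac{ca}{2\sqrt2},\qquad\partial_tD_{n+1}=\frac{ca}{\sqrt2}\,\mu(y)\le2\,\partial_tu.
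$$
Initially $u=p$ and $D_{n+1}\le3p$. Therefore $u$ reaches $\theta$ at some time $t_1$, and $D_{n+1}\le3u$ on $[0,t_1]$.

On this interval, $|\partial_t\log v|=|\langle f-ce_{n+1},\psi(x_n)\rangle|\le C\sqrt u$. By the exponential growth of $u$, this has integral $O(1/r)$.

The relative entropy $\mathrm{KL}(\sigma|\mu)$ is a sum of the nonnegative terms $\sigma(x)\log\frac{\sigma(x)}{\mu(x)}-\sigma(x)+\mu(x)$. Applied to the term at $x_n$, the initial bound $D_{n+1}\le3p$ gives $e^{-4}\le\mu(x_n)/p\le6$ at time zero. Consequently
$$
\log v=-r^{-2}+O(r^{-1})\tag{9}
$$
at time $t_1$. Since $f$ is bounded, (9) persists for any further time of order $1/r$.

**Step 2: collision.** Use the slow time $s=a(t-t_1)$ and put $b=\langle f,\nu\rangle$. Write $P\psi(y)=\sum_{1\le i<n}\beta_i\psi(x_i)$, where $\beta_i=O(r)$, and set
$$
\ell=\log u-\sum_{1\le i<n}\beta_i\log\frac{\mu(x_i)}{\mu(x_0)}=\log u+O(r).
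$$
By (8) and (9), on bounded $s$-intervals,
$$
\partial_s\ell=b,\qquad\partial_sQf=-\mu(y)\nu+o(1).\tag{10}
$$
Along a subsequence, $\ell$ and $b$ thus converge locally uniformly.

Applying $P$ to (8) gives
$$
a\,\partial_sPf=\sum_{1\le i<n}\big(\pi_n(x_i)-\mu(x_i)\big)\psi(x_i)+o(1).
$$
The integral of the left side over any interval is $O(a)$. By linear independence, $\mu(x_i)\to\pi_n(x_i)$ weakly-$*$ in $L^\infty_{\rm loc}(ds)$ for $1\le i<n$. Hence $\mu(x_0)+\mu(y)\to w:=\pi_n(x_0)$ in the same sense.

Since $\mu(y)=(\mu(x_0)+\mu(y))\,u/(1+u)$, the limit of $(\ell,b)$ solves
$$
\ell'=b,\qquad b'=-\frac{we^\ell}{1+e^\ell},\qquad\ell(0)=\log\theta,\qquad b(0)\ge\frac c{\sqrt2}-\sqrt{6\theta}>0.
$$
This system conserves $\frac12b^2+w\log(1+e^\ell)$. Its potential is increasing and unbounded, so at some time $S>0$ it returns to $\ell=\log\theta$ with velocity $-b(0)$.

We next show that the earlier atoms have gained no energy in the limit. Let $\mu^\flat$ be $\mu$ with the mass at $y$ moved to $x_0$, and put $G=\mathrm{KL}(\pi_n|\mu^\flat)+\frac12\|Pf\|^2$. Then
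$$
\mathrm{KL}(\pi_n|\mu)+\tfrac12\|f\|^2=G+\Big[w\log(1+u)+\tfrac12b^2\Big]+\tfrac12\|Qf-b\nu\|^2.
$$
By (4), the left side has $t$-derivative $O(p)$. The bracket is constant up to $o(1)$ by the limit equation, and so is the last term by (10). Thus $G(s)=G(0)+o(1)$ uniformly on $[0,S]$.

Since $\mu(x_0)$ is bounded below and $p\log(p/\mu(x_n))\ge p\log p$, we have $\mathrm{KL}(\pi_n|\mu)\le\mathrm{KL}(\pi_{n+1}|\mu)+o(1)$. Step 1 therefore gives
$$
G(0)+w\log(1+\theta)+\tfrac12\|Qf(0)-ce_{n+1}\|^2\le3\theta+o(1).
$$
By (10), $Qf(S)$ is within $o(1)$ of the reflection of $Qf(0)$ across $\nu^\perp$. At $s=S$ we conclude that
$$
D_n\le3\theta+o(1),\qquad u=\theta+o(1).
$$

**Step 3: departure.** From this time on, and as long as $D_n\le4m_n$, condition (b) and (4) give
$$
\frac{c\alpha_n}2\le\partial_t\log v\le C,\qquad\partial_t\log u\le-\frac{ca}{2\sqrt2},
$$
$$
\partial_tD_n=O(p)+c\alpha_n\mu(x_n)-\frac{ca}{\sqrt2}\mu(y)\le O(p)+2\,\partial_tv.
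$$
By (9), $v$ reaches $m_n$ after a further time of order $r^{-2}$. Until then, $D_n\le3\theta+2m_n+o(1)\le3m_n$. Call the hitting time $\tau$. It exceeds $1$ for small $r$.

At the start of this step, $|\langle f,e_{n+1}\rangle|\le\sqrt{6\theta}+o(1)$. The derivative of $\langle f,e_{n+1}\rangle$ is $-a\mu(y)/\sqrt2$, so its total change is at most $2\theta/c+o(1)$.

At time $\tau$, condition $\mu$ on $X\setminus\{y\}$ and project $f$ onto $W_n$. These operations preserve $v$ and do not increase $D_n$, so they produce a point of $\Sigma_n$. They move the state by at most $2\theta+\sqrt{6\theta}+2\theta/c+o(1)<\eta$.

Finally, Pinsker's inequality bounds $\Delta_n$ by each of $2\sqrt{D_{n+1}}$, $2\sqrt G$ and $2\sqrt{D_n}$. Using these bounds in Steps 1, 2 and 3 respectively gives $\Delta_n\le2\sqrt{3m_n}<4\sqrt{m_n}$ on $[0,\tau]$. ∎

### B.3 Infinitely Many Reflections

Enumerate the support of $\hat\mu$ as $x_0,\dots,x_{n_0-1}$. Choose a stage of order $n_0$ with $\pi_{n_0}=\hat\mu$, and a number $\eta_{n_0}>0$, such that
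$$
\sqrt{6m_{n_0}}+\eta_{n_0}<\min\{\delta,\hat\mu(x_0)\}.
$$

Given stage $n$ and $\eta_n$, apply Lemma B.1 with $\eta=\eta_n$, taking $r\le2^{-n}$ so small that $2m_{n+1}\le\eta_n/4$. The conclusions of the lemma are strict inequalities, and $\Sigma_{n+1}$ is compact. By Lemma 2.1(i), there are $\eta_{n+1}\in(0,\eta_n/2]$ and $L_n<\infty$ such that these conclusions hold, with $\tau\le L_n$, for every starting point within $\eta_{n+1}$ of $\Sigma_{n+1}$ and every target within $\eta_{n+1}$ of $\pi_{n+1}$.

This defines all stages, and $\|\pi_N-\pi_n\|_{TV}\le\eta_n/2$ for $N\ge n$. The limit $\pi=\lim\pi_N$ charges every point of the compact set $\mathcal S=\{x_i:i\ge0\}$, whose only accumulation point is $x_0$. Moreover, $\pi(x_i)=\pi_n(x_i)$ for $1\le i<n$.

For each $N$, start the reversed flow with target $\pi_N$ at a point of $\Sigma_N$. It passes successively within $\eta_n$ of $\Sigma_n$, for $n=N-1,\dots,n_0$. Reversing time gives a solution of (2) with target $\pi_N$ and energy $E+O(\sqrt{m_N})$. It comes with times $0=T^N_{n_0}<\dots<T^N_N$ such that, for $n_0\le n<N$,
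$$
1<T^N_{n+1}-T^N_n\le L_n,\qquad\Delta_n\le4\sqrt{m_n}\ \text{ on }[T_n^N,T_{n+1}^N],\qquad\big|\langle f_{T_n^N},e_n\rangle-c\big|\le\sqrt{6m_n}+\eta_n.\tag{11}
$$

Pass to a subsequence along which the initial states converge weakly and each $T^N_n$ converges to some $T_n$. The points $x_i$, $i\ge1$, are isolated in $\mathcal S$, so $\Delta_n$ is weakly continuous on states supported in $\mathcal S$. By Lemma 2.1(ii), the limit is a solution with target $\pi$ that satisfies (11) for every $n$, with the times $T_n\to\infty$.

Its energy is at most $E$ by joint lower semicontinuity. It is at least $E$ by the last bound in (11), since $m_n,\eta_n\to0$. Finite energy implies that $\mu_0$ charges all of $\mathcal S$, so $\mu_0$ and $\pi$ are equivalent. Both are within $\delta$ of $\hat\mu$, by Pinsker's inequality and the choice of the first stage.

The middle bound in (11) gives $\mu_t(x_i)\to\pi(x_i)$ and $P_if_t\to0$ for each $i\ge1$. Since $x_i\to x_0$, it follows that $\mu_t\to\pi$ weakly. Since $f_t$ is bounded and lies in the closure of $\bigcup_iW_i$, it tends to zero weakly, and hence uniformly on $X$. ∎

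## C PROOFS OF THEOREMS 4.2 AND 5.1

Indices range over $j\ge J$, where $J$ is large. The constants in C.1–C.3 do not depend on $j$ or $J$. We write $|\cdot|$ for the norm of $\ell^2$ and $(e_j)_{j\ge J}$ for its standard basis.

### C.1 Velocities and Collisions

Let $s_j=2^{-\lfloor\log_2j\rfloor/2}$ and $b_j=s_j/\sqrt2$, so that $\frac1{2j}\le b_j^2\le\frac1j$. Define the unit vectors
$$
u_j=\sum_{i=j}^{2j-1}s_ie_i,\qquad n_j=\frac{e_j}{\sqrt2}-\frac{e_{2j}+e_{2j+1}}2.
$$
Since $s_{2j}=s_{2j+1}=b_j$, we have $u_{j+1}=u_j-2b_jn_j$ and
$$
\langle u_i,n_j\rangle=\begin{cases}b_j,&(j+1)/2\le i\le j,\\-b_j,&j<i\le2j,\\-b_j/2,&i=2j+1,\\0,&\text{otherwise.}\end{cases}\tag{12}
$$

Set
$$
t_j=e^{(\log j)^2},\quad\delta_j=\frac{t_j}j,\quad\gamma_j=\frac{j^4}{t_j},\quad a_j=\frac{\gamma_j}{b_j},\quad Y_j=\gamma_j\Big(\frac{t_{2j}+t_{2j+1}}2-t_j-\delta_j\Big).
$$
For large $J$, the *windows* $[t_j-\delta_j,t_j+\delta_j]$ are disjoint and $a_j\le1$. The sequence $a_j$ decays faster than every power of $j$. Since $1<2\log2<3/2$, we also have
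$$
j^5\le Y_j\le j^6,\qquad\gamma_i\le j^{3/2}\gamma_j\quad\text{for }i\ge(j-1)/2.\tag{13}
$$

Fix $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$ and $\chi(1-x)=-\chi(x)$, equal to $1$ on some interval. Put $U(y)=\int_0^1(e^{y\chi}-1)\,dx$. Then $U(0)=U'(0)=0$. For $y\ge0$, both $U$ and $U'$ lie in $[0,e^y]$, and for $y\ge1$ we have $U\asymp U'\asymp e^y$.

**Lemma C.1.** *There are $p_j>0$ and an even function $\zeta_j$ on $[-j^3,j^3]$ such that, with $G_j=\log(1+p_jU)$,*
$$
\zeta_j''=-b_j^{-2}G_j'(\zeta_j),\qquad\zeta_j(-j^3)=Y_j,\qquad\zeta_j'(-j^3)=1,\qquad\zeta_j\ge Y_j,
$$
*and $p_je^{\zeta_j(\sigma)}\le Cb_j^2e^{-|\sigma|}$.*

*Proof.* Drop the index, and let $p$ satisfy $0<pU(Y)\le b^2$. The solution starting at $Y$ with speed $1$ turns at the point $y^*$ defined by
$$
G(y^*)=G(Y)+b^2/2\in[b^2/2,\,3b^2/2].
$$
Hence $pe^{y^*}\asymp b^2$, and $G'/G\ge\kappa$ on $[Y,y^*]$ for a constant $\kappa>0$. The squared speed at $y\in[Y,y^*]$ is $2b^{-2}(G(y^*)-G(y))$, which lies between $1-e^{-\kappa(y^*-y)}$ and $1$. The travel time from $y$ to $y^*$ is therefore between $y^*-y$ and $y^*-y+C$.

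The travel time from $Y$ is continuous in $p$. It tends to infinity as $p\to0$, and it is bounded by a constant when $pU(Y)=b^2$. Choose $p$ so that it equals $j^3$, and put the turning point at $\sigma=0$. The solution is then even, and $\zeta(\sigma)\le y^*-|\sigma|+C$ gives the last bound. ∎

Define $g_j(t)=a_jG_j'\big(\zeta_j(\gamma_j(t-t_j))\big)$ on the $j$-th window, and $g_j=0$ elsewhere. This function is nonnegative and even about $t_j$, and its integral is $2b_j$. With $t_*=t_J-\delta_J$, put
$$
\bar v(t)=u_J-\sum_jn_j\int_{t_*}^tg_j,\qquad\bar q(t)=\int_{t_*}^t\bar v,\qquad y_j(t)=-a_j\int_t^\infty\langle\bar v,n_j\rangle.
$$
During the $j$-th window, $\bar v$ moves along the segment from $u_j$ to $u_{j+1}$. It is constant between windows.

By (12) and the symmetry of $g_{2j}$ and $g_{2j+1}$, we have $y_j(t_j+\delta_j)=Y_j$. It follows that $y_j(t)=\zeta_j(\gamma_j(t-t_j))$ on the $j$-th window. After this window, $y_j$ decreases to zero. Before it, $0\le\dot y_j\le\gamma_j$, so $0<Y_j-j^4\le y_j\le Y_j$. Thus, for all $t\ge t_*$,
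$$
y_j\ge0,\qquad|\dot y_j|\le\gamma_j,\qquad p_je^{y_j(t)}\le Cb_j^2\exp\big(-\min\{j^3,\gamma_j|t-t_j|\}\big).\tag{14}
$$
Call $[t_j-\delta_j,\,t_{j+1}-\delta_{j+1})$ the *$j$-th period*. During this period, (12) shows that $y_i\equiv0$ for $i<(j-1)/2$.

### C.2 The Kernel and an Approximate Orbit

Let $I_j$ be the middle third of $[\frac1{j+1},\frac1j]$. Let $\chi_j$ be $\chi$ affinely rescaled to $I_j$ and extended by zero. Define
$$
\Phi(x)=\sum_ja_j\chi_j(x)\,n_j,\qquad k(x,x')=\langle\Phi(x),\Phi(x')\rangle.
$$
The $m$-th derivative of $\chi_j$ is $O(j^{2m})$. So $\Phi$ and $k$ are $C^\infty$, and $|\Phi|\le1$. The map $h\mapsto\langle h,\Phi\rangle$ is an isometry from $H_0=\overline{\operatorname{span}}\{n_j\}$ onto $\mathcal H$.

Let $\pi$ have the constant density $p_j/|I_j|$ on $I_j$. Interpolate between consecutive constants with a fixed smooth step function, and extend smoothly and positively up to $x=1$ with total mass one. Since $p_j\le Ce^{-j^3}$, this density is $C^\infty$ on $[0,1]$. The symmetry of $\chi$ gives $\int\Phi\,d\pi=0$. Put
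$$
\bar\mu_t=\frac1{Z_t}\exp\Big(\sum_jy_j(t)\chi_j\Big)\pi,\qquad Z_t=1+\sum_jp_jU(y_j(t)).
$$
By (13) and (14), the density of $\bar\mu_{t_*}$ is also $C^\infty$ and positive on $(0,1]$.

Let $V(q)=\log\int e^{\langle q,\Phi\rangle}d\bar\mu_{t_*}$. This function is convex, and its gradient is $1$-Lipschitz. Every solution of $\ddot q=-\nabla V(q)$ gives a solution of (2) through
$$
\mu_t\propto e^{\langle q(t),\Phi\rangle}\bar\mu_{t_*},\qquad f_t=-\langle\dot q(t),\Phi\rangle.\tag{15}
$$

The measure associated with $\bar q(t)$ is $\bar\mu_t$, and
$$
\nabla V(\bar q)=Z_t^{-1}\sum_ia_ip_iU'(y_i)\,n_i.
$$
In the $j$-th window, $g_jn_j$ is the $j$-th term of this expression with $Z_t$ replaced by $1+p_jU(y_j)$. By (14), the residual $R=\dot{\bar v}+\nabla V(\bar q)$ therefore satisfies, throughout the $j$-th period,
$$
|R|\le C\sum_{i\ge(j-1)/2}e^{-i^3}\le e^{-j^3/9}.\tag{16}
$$

### C.3 Correction to an Exact Orbit

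**Lemma C.2.** *There is a solution of $\ddot q=-\nabla V(q)$ with $|q-\bar q|+|\dot q-\bar v|\le e^{-j^3/11}$ in the $j$-th period, for every $j\ge J$.*

*Proof.* For $T>t_*$, solve backward from $q(T)=\bar q(T)$ and $\dot q(T)=\bar v(T)$. Put
$$
z=q-\bar q,\qquad\rho=\frac{d\mu_t}{d\bar\mu_t},\qquad w=\langle\bar v,\Phi\rangle=\sum_i\dot y_i\chi_i.
$$
Consider the Bregman divergence
$$
B_V=V(q)-V(\bar q)-\langle\nabla V(\bar q),z\rangle=\int(\rho-1-\log\rho)\,d\bar\mu_t.
$$
Differentiation gives
$$
\frac d{dt}\Big(B_V+\tfrac12|\dot z|^2\Big)=-\langle\dot z,R\rangle+N_V,\qquad N_V=\big\langle\nabla V(q)-\nabla V(\bar q)-\nabla^2V(\bar q)z,\ \bar v\big\rangle.
$$
The Hessian $\nabla^2V(\bar q)$ is the covariance of $\Phi$ under $\bar\mu_t$, and $\log\rho-\langle z,\Phi\rangle$ is constant in $x$. Hence
$$
N_V=\int(\rho-1-\log\rho)\,\big(w-\bar\mu_t(w)\big)\,d\bar\mu_t.\tag{17}
$$

In the $j$-th period, $\|w\|_\infty\le j^{3/2}\gamma_j$ by (13) and (14). We estimate (17) in two regimes.

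- In the *core* $\gamma_j|t-t_j|\le4\log t_j$, we use $|N_V|\le2\|w\|_\infty B_V$.
- In the rest of the period, (14) gives $\bar\mu_t(|w|)\le Ct^{-4}$. Since $|\log\rho|\le2|z|$, this yields $|N_V|\le Ct^{-4}|z|^2$ as long as $|z|\le1$.

Let $\Psi=B_V+\frac12|\dot z|^2+|z|^2/t^2$. While $|z|\le1$, we obtain
$$
|\dot\Psi|\le C|R|\sqrt\Psi+\beta\Psi,\qquad\beta=C/t+2\|w\|_\infty\mathbf 1_{\rm core}.\tag{18}
$$
The $i$-th core contributes at most $16\,i^{3/2}\log^2i$ to the integral of the second term of $\beta$. The integral of $\beta$ up to the end of the $i$-th period is thus at most $Ci^{5/2}\log^2i$.

Since $\Psi(T)=0$, Grönwall's inequality and (16) give, for $t\le T$ in the $j$-th period,
$$
\sqrt{\Psi(t)}\le C\sum_{i\ge j}t_{i+1}\exp\big(-i^3/9+Ci^{5/2}\log^2i\big)\le e^{-j^3/10}.
$$
For large $J$ this implies $|z|+|\dot z|\le e^{-j^3/11}<1$. The condition $|z|\le1$ therefore persists on all of $[t_*,T]$.

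Now let $T\to\infty$. Along a subsequence, $(q,\dot q)$ converges weakly in $\ell^2\times\ell^2$ at every time. Since $\Phi([0,1])$ is compact, $\nabla V$ maps weakly convergent sequences to norm convergent ones, so the limit solves the equation. The bounds pass to the limit by lower semicontinuity. ∎

### C.4 Proof of Theorem 4.2

Apply (15) to the solution from Lemma C.2. The initial density is smooth and positive on $(0,1]$. In the $j$-th period,
$$
\|f_t\|_\infty\le\|w\|_\infty+|\dot z|\le Cj^{11/2}/t_j,
$$
$$
\mathrm{MMD}(\mu_t,\pi)=|\nabla V(q)|\le g_j+|R|+|z|\le Cj^4/t_j,
$$
$$
\mathrm{KL}(\pi|\mu_t)\le\log Z_t+2|z|\le C/j.
$$
In this period $t\asymp t_j$ and $j\asymp e^{\sqrt{\log t}}$. Moving the time origin to $t_*$ gives (5).

It remains to compute the energy. The differences $u_j-u_i$ lie in $H_0$, and $u_i\to0$ weakly, so $\bar v\in H_0$. Also $\ddot z\in H_0$ and $\dot z\to0$, so $\dot z\in H_0$. Therefore $\|f_t\|=|\dot q(t)|\to1$, and the conserved energy equals $\frac12$. ∎

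### C.5 Proof of Theorem 5.1

Let $\Xi=\prod_{i\ge J}[-i^2,i^2]$. Let $\nu^*$ be the product of standard normal laws conditioned on these intervals, and put
$$
A(x,\xi)=\sum_ja_j\chi_j(x)\langle n_j,\xi\rangle.
$$
This payoff is continuous because $j^2a_j\to0$. Both $A(\cdot,\nu^*)$ and $A(\pi,\cdot)$ vanish, so $(\pi,\nu^*)$ is an equilibrium with full supports.

Let $\lambda_i$ be the logarithmic moment generating function of the $i$-th factor of $\nu^*$. For $v\in\ell^2$, put $\Lambda(v)=\sum_i\lambda_i(v_i)$, and let $\nu_v$ be the product of these factors tilted by $e^{v_i\xi_i}$. A solution of
$$
\dot q=\nabla\Lambda(v),\qquad\dot v=-\nabla V(q)
$$
gives a solution of (6), with $\mu_t$ as in (15) and $\nu_t=\nu_{v(t)}$.

A unit-variance normal law conditioned on an interval has variance at most one, so $0\le\lambda_i''\le1$. By symmetry, $\lambda_i'(0)=0$. For large $i$, Gaussian tail bounds give $\lambda_i''\ge\frac12$ on $[-2,2]$ and $|\lambda_i'(s)-s|\le e^{-i^3}$ on $[-1,1]$. Hence the second residual $\tilde R=\bar v-\nabla\Lambda(\bar v)$ satisfies $|\tilde R|\le2e^{-j^3}$ in the $j$-th period.

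We repeat the proof of Lemma C.2 with terminal data $(q,v)(T)=(\bar q,\bar v)(T)$, replacing $\frac12|\dot z|^2$ by
$$
B_\Lambda=\Lambda(v)-\Lambda(\bar v)-\langle\nabla\Lambda(\bar v),v-\bar v\rangle.
$$
Put $d_V=\nabla V(q)-\nabla V(\bar q)$ and $d_\Lambda=\nabla\Lambda(v)-\nabla\Lambda(\bar v)$. Both functions are convex with $1$-Lipschitz gradients, so $|d_V|^2\le2B_V$ and $|d_\Lambda|^2\le2B_\Lambda$. We have $\dot z=d_\Lambda-\tilde R$ and
$$
\frac d{dt}(B_V+B_\Lambda)=-\langle d_V,\tilde R\rangle-\langle d_\Lambda,R\rangle+N_V+N_\Lambda,\qquad N_\Lambda=\big\langle d_\Lambda-\nabla^2\Lambda(\bar v)(v-\bar v),\ \dot{\bar v}\big\rangle.
$$

In the $j$-th period, $\dot{\bar v}=-g_jn_j$ involves only the coordinates $j$, $2j$ and $2j+1$. Formula (17), applied to each of these factors, gives $|N_\Lambda|\le2(2j+1)^2g_jB_\Lambda$. Thus (18) holds with $|R|+|\tilde R|$ in place of $|R|$ and with $2(2j+1)^2g_j$ added to $\beta$. The added term has integral $O(j^{3/2})$ over the period, so the bound on $\Psi$ is unchanged.

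The $i$-th summand of $B_\Lambda$ is at least $\frac14\min\{1,|v_i-\bar v_i|^2\}$. Hence $|v-\bar v|^2\le4B_\Lambda$ whenever $B_\Lambda<\frac14$. The map $\nabla\Lambda$ acts coordinatewise and is weakly continuous on bounded sets, so we can again let $T\to\infty$. This gives a solution with $|q-\bar q|+|v-\bar v|\le e^{-j^3/11}$ in the $j$-th period.

As before, $\mathrm{KL}(\pi|\mu_t)\to0$. Each coordinate of $v(t)$ tends to zero, so $\nu_t\to\nu^*$ weakly. On the other hand, $\mathrm{KL}(\nu^*|\nu_t)=\Lambda(v(t))\to\frac12$. The two divergences have derivatives $A(\mu_t,\nu_t)$ and $-A(\mu_t,\nu_t)$, so their sum equals $\frac12$ at all times.

Finally, in the $j$-th period, (14) gives
$$
\|A(\cdot,\nu_t)\|_\infty\le\|w\|_\infty+Ce^{-j^3/11},\qquad\|A(\mu_t,\cdot)\|_\infty\le Cj^2a_jb_j^2+Ce^{-j^3/11}.
$$
Both bounds are at most $Cj^{11/2}/t_j$, which proves the stated rate. ∎
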